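\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\def\R{\mathbb{R}}
\def\Q{\mathbb{Q}}
\def\Sp{\mathbb{S}}
\def\Pf{\mathcal{P}}
\def\F{\mathcal{F}}
\def\one{\mathbf{1}}

\begin{document}

\title{Uniqueness of Sliced Wasserstein Kernels\\ for Probability Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In dimension two and higher, the Gaussian kernel of the quadratic Wasserstein distance is not positive definite, and the standard remedy is to use the Sliced Wasserstein distance instead. We prove that this remedy is forced. Consider any discrepancy between finitely supported distributions on $\R^d$ that shares three properties with the quadratic transport cost: it is the value of a linear program whose right-hand side is linear in the weights, it is invariant under rigid motions, and it scales quadratically under dilations. If its Gaussian kernel is positive definite for a single bandwidth, then it is a constant multiple of the squared Sliced Wasserstein distance. The hypotheses mention neither projections nor couplings. Without rotation invariance, the only additional freedom is the distribution of the slicing directions. The proof rests on an integral formula that holds for every conditionally negative definite linear programming discrepancy between histograms.
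\end{abstract}

\section{Introduction}

Kernel methods for histograms, point clouds and images need a notion of similarity that reflects how far mass has moved and that is also positive definite. The quadratic Wasserstein distance meets both needs on the real line. In higher dimensions it is not isometric to a subset of a Hilbert space \cite[Section 8.3]{peyre}, and even approximate embeddings of transport distances are obstructed \cite{ns,ann}. The distance therefore has to be modified before it is used in a Gaussian kernel.

Kolouri, Zou and Rohde \cite{kzr} showed that one modification works. The Sliced Wasserstein distance of Rabin et al.\ \cite{rabin} and Bonneel et al.\ \cite{bonneel}, which averages the transport costs of one-dimensional projections, has a positive definite Gaussian kernel and an explicit feature map \cite{kpr}. The construction has since been applied to persistence diagrams \cite{cco} and to distribution regression \cite{mpc}, and the projections have been replaced by nonlinear functions \cite{gsw} and by trees \cite{tsw}; see \cite{nguyen} for a survey. Slicing also has a price. The resulting space is not geodesic \cite{kt,ps}, and near regular densities the distance behaves like a negative Sobolev norm whose order grows with the dimension \cite{ps}. It is natural to ask whether some other relaxation of the transport linear program gives a positive definite kernel while keeping the symmetries of the problem.

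Here we show that there is no other. We allow an arbitrary linear program, which may depend on the supports in any way, provided that the weights of the two distributions enter only through its right-hand side, and linearly. We ask that its value be translation invariant and scale quadratically. If the Gaussian kernel is positive definite, then the value is an average of one-dimensional quadratic transport costs along linear projections (Theorem \ref{thm:main}). Rotation invariance then singles out the kernel of \cite{kzr}. We reach the same conclusion with no symmetry assumption if the kernel is positive definite for all bandwidths and if, for distributions on two points $x,y$, moving a mass $a$ costs $a|x-y|^2$.

We are not aware of an earlier result of this kind, even for $d=1$. Gardner et al.\ \cite{gardner} gave sufficient conditions for earth mover's distances to be conditionally negative definite. Godard \cite{godard} proved that the transport norm of a metric space embeds isometrically in $L^1$ exactly when the space is a subset of a tree. Our first step uses zonotopes as his proof does, but it describes the discrepancy only near the diagonal, and most of the work lies in passing from there to arbitrary pairs. The statement is modeled on Chentsov's characterization of the Fisher metric by invariance \cite{chentsov}. Our integral formula is a quadratic analogue of the Crofton formulas that appear in Hilbert's fourth problem \cite{alexander}.

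\textbf{Paper organization.} Section \ref{sec:background} gives the definitions and the classical results that we use. Section \ref{sec:hist} proves the integral formula for histograms on a finite set. Section \ref{sec:unique} deduces the uniqueness theorem, first on the line and then on $\R^d$. Section \ref{sec:examples} tests the hypotheses against examples, and Section \ref{sec:discussion} discusses what remains open.

\section{Background}
\label{sec:background}

\subsection{The Wasserstein distance and polyhedral discrepancies}

Let $\Pf(\Omega)$ be the set of finitely supported probability measures on a set $\Omega$. We write $\mu(f)=\int f\,d\mu$ and $\mu^{xy}_a=(1-a)\delta_x+a\delta_y$. On $\Pf(\R^d)$, the quadratic transport cost $W_2^2(\mu,\nu)$ is the minimum of $\sum\pi(x,y)|x-y|^2$ over the couplings $\pi$ of $\mu$ and $\nu$. For $d=1$ it equals $\int_0^1|Q_\mu-Q_\nu|^2$, where $Q_\mu$ is the quantile function.

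\begin{defn}
A \emph{discrepancy} is a symmetric function $C:\Pf(\Omega)^2\to[0,\infty)$ with $C(\mu,\mu)=0$. It is \emph{polyhedral} if, for every finite $X\subset\Omega$, its restriction to $\Pf(X)^2$ is a maximum of finitely many affine functions.
\end{defn}

By linear programming duality, this means that on $\Pf(X)^2$
\[
C(\mu,\nu)=\min\{\langle b,z\rangle:\ Az\ge A_1\mu+A_2\nu\},
\]
for a vector $b$ and matrices $A,A_1,A_2$ of any finite size. These may depend arbitrarily on $X$, and no continuity in the positions of the points is assumed. Every transport cost is polyhedral. A polyhedral discrepancy is jointly convex, so every coupling $\pi$ gives
\begin{equation}
\label{eq:upper}
C(\mu,\nu)\le\sum_{x,y}\pi(x,y)\,C(\delta_x,\delta_y).
\end{equation}

\begin{defn}
A discrepancy on $\Pf(\R^d)$ is \emph{covariant} if $C(A_\#\mu,A_\#\nu)=\lambda^2C(\mu,\nu)$ for every map $A(x)=\lambda x+b$ with $\lambda>0$ and $b\in\R^d$.
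\end{defn}

\subsection{The Sliced Wasserstein distance}

\begin{defn}
Let $\sigma$ be a finite nonnegative Borel measure on $\Sp^{d-1}$, and let $\theta_\#\mu$ be the image of $\mu$ under $x\mapsto\theta\cdot x$. We define
\[
SW_\sigma^2(\mu,\nu)=\int_{\Sp^{d-1}}W_2^2(\theta_\#\mu,\theta_\#\nu)\,d\sigma(\theta),
\]
and we write $SW$ when $\sigma$ is uniform.
\end{defn}

The integrand is even in $\theta$, so $\sigma$ can always be taken even. For a nonempty proper subset $S$ of a finite set $X\subset\R^d$, put
\[
g_S(\theta)=\Big(\min_{x\in S}\theta\cdot x-\max_{x\in X\setminus S}\theta\cdot x\Big)_+,\qquad
\chi_S(s)=\one[\mu(S)>s]-\one[\nu(S)>s].
\]
For $\mu\in\Pf(X)$ and almost every $s$ we have $Q_{\theta_\#\mu}(1-s)=\min_X\theta\cdot x+\sum_Sg_S(\theta)\one[\mu(S)>s]$. Therefore
\begin{equation}
\label{eq:sw}
SW^2_\sigma(\mu,\nu)=\sum_{S,T}\Big(\int g_Sg_T\,d\sigma\Big)\int_0^1\chi_S(s)\chi_T(s)\,ds .
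\end{equation}
The product $g_Sg_T$ vanishes unless $S$ and $T$ are nested. For $S\subset T$ the last integral equals $(\mu(S)-\nu(T))_++(\nu(S)-\mu(T))_+$. Hence $SW_\sigma^2$ is polyhedral. It is also covariant.

\subsection{The Gaussian kernel}

\begin{thm}[Schoenberg \cite{schoenberg,bcr}]
\label{thm:schoenberg}
For a discrepancy $C$ the following are equivalent.
\begin{enumerate}
\item The kernel $\exp(-\gamma C)$ is positive definite, meaning that its Gram matrices are positive semidefinite, for every $\gamma>0$.
\item $C$ is conditionally negative definite: $\sum c_ic_jC(\mu_i,\mu_j)\le0$ whenever $\sum c_i=0$.
\item $C(\mu,\nu)=\|\phi(\mu)-\phi(\nu)\|^2$ for a map $\phi$ into a real Hilbert space.
\end{enumerate}
\end{thm}

In this case we call $C$ \emph{Hilbertian} and $\phi$ a \emph{feature map}. The quantile functions of the projections form a feature map for $SW_\sigma^2$ \cite{kzr}.

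The next statement combines two classical facts. A conditionally negative definite norm embeds isometrically in $L^1$ \cite{bdk}, and a zonoid that is a polytope is a finite sum of segments \cite{bolker}.

\begin{thm}
\label{thm:zono}
Let $N$ be a seminorm on a finite-dimensional space that is a maximum of finitely many linear forms. If $N(v-w)$ is conditionally negative definite, then $N$ is a finite sum of absolute values of linear forms.
\end{thm}

\section{Polyhedral Kernels on Histograms}
\label{sec:hist}

In this section $X$ is a finite set with no geometry. Let $U\subset\Pf(X)$ be the set of measures with all weights positive, and let $V$ be the space of signed measures of total mass zero. For nonconstant $f:X\to\R$ put $I_f=(\min f,\max f)$. Two nonconstant functions are \emph{parallel} if they define proportional linear forms on $V$.

\begin{defn}
A \emph{test} is a function $h:X\to\R$ that takes both a positive and a negative value. Positive multiples of a test are identified. An \emph{elementary measure} on pairs of tests is the image of Lebesgue measure on an interval $I\subset I_f\cap I_g$ under $s\mapsto(f-s,g-s)$. A \emph{Crofton measure} is a finite nonnegative combination of elementary measures that is invariant under $(h,h')\mapsto(h',h)$ and under $(h,h')\mapsto(-h,-h')$.
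\end{defn}

A test cuts the simplex by the hyperplane $\mu(h)=0$. We put $\chi_h(\mu,\nu)=\one[\mu(h)>0]-\one[\nu(h)>0]$.

\begin{thm}
\label{thm:crofton}
Let $C$ be a polyhedral Hilbertian discrepancy on $\Pf(X)$. There is a unique Crofton measure $m$ such that
\begin{equation}
\label{eq:crofton}
C(\mu,\nu)=\int\chi_h(\mu,\nu)\,\chi_{h'}(\mu,\nu)\,dm(h,h').
\end{equation}
It has the following properties.
\begin{enumerate}
\item[(i)] There is a finite set $\F=\{\pm f_1,\dots,\pm f_J\}$, with the $f_j$ nonconstant and pairwise non-parallel, such that $m$ is carried by pairs of tests of the form $f-s$ with $f\in\F$. The restriction of $m$ to $\{h'=\pm h\}$ is
\[
\frac12\sum_{f\in\F}\int_{I_f}\delta_{(f-s,\,f-s)}\,ds .
\]
\item[(ii)] For $m$-almost every pair with $h\ne h'$, there is no $\mu\in U$ with $\mu(h)=\mu(h')=0$.
\item[(iii)] The bilinear form $\langle\eta,\zeta\rangle_m=\int\eta(h)\zeta(h')\,dm$ on bounded Borel functions of tests is positive semidefinite.
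\end{enumerate}
\end{thm}

We call the members of $\F$ the \emph{directions} of $X$. Except in the formula in (i), they matter only up to a positive factor and an additive constant.

\begin{proof}
\emph{Step 1: $C$ near the diagonal.}
Write $C=\max_i\ell_i$ with $\ell_i$ affine. Each $\ell_i(\mu,\mu)$ is nonpositive on $\Pf(X)$, so it is either negative on $U$ or identically zero. In the second case $\ell_i$ is a linear function of $\mu-\nu$. Let $N(\mu-\nu)$ be the maximum of the functions of the second kind. Then $C=N(\mu-\nu)$ near every point $(\mu_0,\mu_0)$ with $\mu_0\in U$. By homogeneity, $N$ is a seminorm to which Theorem \ref{thm:zono} applies. Merging parallel terms, we obtain
\begin{equation}
\label{eq:local}
C(\mu,\nu)=\sum_{j=1}^J|\mu(f_j)-\nu(f_j)|\qquad\text{near each }(\mu_0,\mu_0),\ \mu_0\in U .
\end{equation}
A feature map $\phi$ is continuous because $C$ is. If $J=0$, then $\phi$ is constant and $C=0$. In that case take $m=0$; the uniqueness argument in Step 4 still applies. From now on let $J\ge1$.

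\emph{Step 2: a differential equation for $\phi$.}
For nonconstant $f$, choose $v_1,\dots,v_J\in V$ with
\begin{equation}
\label{eq:vj}
v_j(f)=1\ \text{ for all }j,\qquad v_j(f_j)=0\ \text{ whenever }f_j\text{ is not parallel to }f,
\end{equation}
and put $L_f=\partial_{v_1}\cdots\partial_{v_J}$. We claim that, as distributions on $U$,
\begin{equation}
\label{eq:pde}
\partial_vL_f\phi=0\ \text{ if }v(f)=0,\qquad L_f\phi=0\ \text{ if no }f_j\text{ is parallel to }f .
\end{equation}
Let $L$ be either of these two operators. For each $j$ it has a factor that annihilates $\mu\mapsto|\mu(f_j)-\nu(f_j)|$. Let $\psi$ be smooth and compactly supported in a ball $B\subset U$ so small that \eqref{eq:local} holds on $B\times B$. Since $\int L\psi=0$,
\[
\Big\|\int\phi\,L\psi\Big\|^2=-\frac12\iint C(\mu,\nu)\,L\psi(\mu)\,L\psi(\nu)=0 .
\]
A partition of unity gives \eqref{eq:pde}.

\emph{Step 3: creases propagate.}
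Let $F$ be a continuous function on $U\times U$ that is locally affine outside finitely many hyperplanes. Each hyperplane has the form $Z=\{\mu(f)=\nu(g)\}$. A point of $Z$ is \emph{regular} if it lies on none of the other hyperplanes, and its \emph{level} is $s=\mu(f)=\nu(g)$. Near a regular point,
\[
F=\text{affine function}+\kappa\,|\mu(f)-\nu(g)| .
\]
We call $\kappa$ the \emph{strength} of the crease of $F$ at that point. For $F=C$, convexity gives $\kappa\ge0$.

Call $Z$ \emph{mixed} if both $f$ and $g$ are nonconstant. For such a $Z$, apply $L_f$ to $C$ in the variable $\mu$ and $L_g$ in the variable $\nu$. The result is the distribution $G=-2\langle L_f\phi(\mu),L_g\phi(\nu)\rangle$. By \eqref{eq:pde}, the derivatives of $G$ along the fibers of $(\mu,\nu)\mapsto(\mu(f),\nu(g))$ vanish. These fibers are convex, so $G$ is the pullback of a distribution on $I_f\times I_g$. On the other hand, near a regular point of $Z$,
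\[
G=2(-1)^J\kappa\;\delta_0^{(2J-2)}\big(\mu(f)-\nu(g)\big).
\]
It follows that regular points of $Z$ with the same level have the same strength. The strength is thus a nonnegative step function $\kappa_Z(s)$ on $I_f\cap I_g$. By the second part of \eqref{eq:pde}, it vanishes unless each of $f$ and $g$ is parallel to one of $f_1,\dots,f_J$.

\emph{Step 4: existence and uniqueness.}
A mixed hyperplane determines $(f,g)$ up to the substitution $(\lambda f+b,\lambda g+b)$ with $\lambda\neq0$. Grouping elementary measures by hyperplane, we can write any Crofton measure as a finite sum
\begin{equation}
\label{eq:m}
m=\frac12\sum_Z\int k_Z(s)\big(\delta_{(f-s,\,g-s)}+\delta_{(s-f,\,s-g)}\big)\,ds
\end{equation}
with nonnegative step functions $k_Z$. Let $C_m$ be the right side of \eqref{eq:crofton}. Then
\[
C_m(\mu,\nu)=K(\mu,\mu)+K(\nu,\nu)-2K(\mu,\nu),\qquad K(\mu,\nu)=\int\one[\mu(h)>0]\,\one[\nu(h')>0]\,dm .
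\]
An elementary measure contributes to $K$ the length of $I\cap(-\infty,\min\{\mu(f),\nu(g)\})$. Since $-2\min\{s,t\}=|s-t|-s-t$, the function $C_m$ is continuous and piecewise affine, and its strength on each mixed hyperplane $Z$ is $k_Z$. So $C_m$ determines $m$.

For existence, take $k_Z=\kappa_Z$ in \eqref{eq:m}. Each summand is unchanged by the substitution above, and the symmetry of $C$ makes $m$ invariant under exchanging $h$ and $h'$. The difference $C-C_m$ has no crease on any mixed hyperplane. Its mixed second derivatives in $(\mu,\nu)$ therefore vanish as distributions, and it has the form $p(\mu)+p'(\nu)$. A function of this form that is symmetric and vanishes on the diagonal is zero. Thus $C=C_m$ on $U\times U$, and by continuity on $\Pf(X)^2$.

\emph{Step 5: properties (i) and (ii).}
Fix a mixed hyperplane $Z$. Any other hyperplane contains the flat $\{\mu(f)=\nu(g)=s\}$ for at most one $s$. So for all but finitely many $s$, the regular points are dense in the part of this flat inside $U\times U$. If that part contains a point $(\mu_0,\mu_0)$, we can read $\kappa_Z(s)$ from \eqref{eq:local}.

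When $f=g=f_j$, this gives $\kappa_Z=1$ almost everywhere on $I_f$. When $f\ne g$, it gives $\kappa_Z(s)=0$ for almost every $s$ such that $f-s$ and $g-s$ have a common zero in $U$, which is (ii). Moreover, when $f\ne g$, the functions $f-s$ and $g-s$ are proportional for at most one $s$. Together with Step 3, this proves (i).

\emph{Step 6: property (iii).}
Write $\eta_f(s)=\eta(f-s)$ for $s\in I_f$, and $\eta_f(s)=0$ otherwise. By (i),
\begin{equation}
\label{eq:form}
\langle\eta,\zeta\rangle_m=\sum_{(f,g,\tau)}\int k_{f,g,\tau}(s)\,\eta_f(s)\,\zeta_g(\tau s)\,ds .
\end{equation}
Here the sum is finite, $f,g\in\F$, each $\tau$ is an increasing affine map of $\R$, and $k_{f,g,\tau}$ is a step function vanishing outside $I_f\cap\tau^{-1}I_g$.

Let $\rho$ be a finitely supported signed measure on $U$ of total mass zero, and put $\eta^\rho(h)=\rho\{\mu:\mu(h)>0\}$. Then
\begin{equation}
\label{eq:rho}
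\langle\eta^\rho,\eta^\rho\rangle_m=\iint K\,d\rho\,d\rho=-\frac12\iint C\,d\rho\,d\rho\ge0 .
\end{equation}
This covers only certain odd functions of $h$. To reach all functions we first localize \eqref{eq:rho} and then average it.

Fix $f\in\F$ and $s_0\in I_f$, and pick $\mu_0\in U$ with $\mu_0(f)=s_0$. With $v_j$ as in \eqref{eq:vj} and $\varepsilon$ small, let
\[
\rho=\delta_{\mu_0}*(\delta_{\varepsilon v_1}-\delta_0)*\dots*(\delta_{\varepsilon v_J}-\delta_0).
\]
The image of $\rho$ under $\mu\mapsto\mu(g)$ is zero for $g\in\F\setminus\{\pm f\}$. Its image under $\mu\mapsto\mu(f)$ is $\delta_{s_0}*(\delta_\varepsilon-\delta_0)^{*J}$. Hence $\eta^\rho=\zeta-\check\zeta$ almost everywhere, where $\check\zeta(h)=\zeta(-h)$,
\[
\zeta_f(s)=\omega\big((s-s_0)/\varepsilon\big),\qquad\zeta_g=0\ \text{ for }g\ne f,
\]
and $\omega$ is a nonzero step function supported in $[0,J]$ that depends only on $J$. So \eqref{eq:rho} applies to $\zeta-\check\zeta$ whenever $\zeta$ is a linear combination of such bumps.

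Let $\Gamma$ be the countable group generated by the maps $\tau$ in \eqref{eq:form}, and let $\alpha'>0$ denote the slope of $\alpha\in\Gamma$. For all but countably many $t\in\R$, the map $\alpha\mapsto\alpha t$ is injective, the orbit $\Gamma t$ is disjoint from $-\Gamma t$, and $\Gamma t$ avoids the jumps of the functions $k_{f,g,\tau}$. Take such a $t$ and a finitely supported $z:\F\times\Gamma\to\R$, and put
\[
\zeta_f(s)=\sum_{\alpha:\ \alpha t\in I_f}z(f,\alpha)\,\omega\big((\alpha^{-1}s-t)/\varepsilon\big).
\]
For small $\varepsilon$ we have $\langle\zeta,\check\zeta\rangle_m=0$, because $\Gamma t$ and $-\Gamma t$ are disjoint. Also $\langle\check\zeta,\check\zeta\rangle_m=\langle\zeta,\zeta\rangle_m$. Therefore $\langle\zeta,\zeta\rangle_m\ge0$. In the term $(f,g,\tau)$ of \eqref{eq:form}, the bump indexed by $\alpha$ overlaps only the bump indexed by $\tau\alpha$. Dividing by $\varepsilon\int\omega^2$, we obtain
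\[
\sum_{(f,g,\tau)}\ \sum_{\alpha\in\Gamma}\alpha'\,k_{f,g,\tau}(\alpha t)\,z(f,\alpha)\,z(g,\tau\alpha)\ge0 .
\]

Now let $\eta$ be any bounded Borel function and let $\Phi\subset\Gamma$ be finite. Choose $z(f,\alpha)=\one_\Phi(\alpha)\,\eta_f(\alpha t)$, integrate over $t\in\R$, and substitute $s=\alpha t$ in each term. This gives
\[
\sum_{(f,g,\tau)}\frac{|\Phi\cap\tau^{-1}\Phi|}{|\Phi|}\int k_{f,g,\tau}(s)\,\eta_f(s)\,\eta_g(\tau s)\,ds\ge0 .
\]
The group $\Gamma$ is solvable, hence amenable. By F{\o}lner's criterion \cite{greenleaf}, $\Phi$ can be chosen so that these finitely many fractions are all arbitrarily close to $1$. Thus $\langle\eta,\eta\rangle_m\ge0$.
\end{proof}

We write $m_X$ when the set needs to be specified.

\begin{coro}
\label{coro:restrict}
Let $Y\subset X$. Then $m_Y$ is obtained from $m_X$ by restricting both tests to $Y$ and discarding the pairs in which a restriction is not a test. The directions of $Y$ are exactly the nonconstant restrictions of the directions of $X$.
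\end{coro}

\begin{proof}
This operation produces a Crofton measure. Almost every test has no zero on $X$, and if such an $h$ has constant sign on $Y$, then $\chi_h=0$ on $\Pf(Y)^2$. So the new measure represents $C$ on $\Pf(Y)$, and uniqueness applies. The second assertion then follows from (i).
\end{proof}

We regard a function of tests on $Y$ as a function of tests on $X$, equal to zero when the restriction is not a test. By Corollary \ref{coro:restrict}, the form $\langle\cdot,\cdot\rangle_m$ and its seminorm $\|\cdot\|_m$ then do not depend on the finite set on which they are computed.

\section{Uniqueness of Sliced Wasserstein Kernels}
\label{sec:unique}

\subsection{The one-dimensional case}

We first show that symmetry determines the cost of moving mass between two points.

\begin{thm}
\label{thm:twopoint}
Let $C$ be a covariant polyhedral Hilbertian discrepancy on $\Pf(\R)$. Then there is $c_0\ge0$ such that
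\begin{equation}
\label{eq:twopoint}
C(\mu^{xy}_a,\mu^{xy}_b)=c_0\,|a-b|\,(x-y)^2\qquad\text{for all }x,y\in\R,\ a,b\in[0,1].
\end{equation}
\end{thm}

\begin{proof}
By covariance and the uniqueness in Theorem \ref{thm:crofton},
\begin{equation}
\label{eq:scale}
m_{\lambda X+b}=\lambda^2m_X\qquad(\lambda>0),
\end{equation}
where the two sets are identified in the obvious way. Let $e_{xy}$ be the indicator of $\{h:h(x)<0<h(y)\}$. Then $\|e_{xy}\|_m=u|x-y|$ for a constant $u$. If $u=0$, then $m$ vanishes on two-point sets and we take $c_0=0$. Assume that $u>0$.

\emph{Step 1: directions are monotone.}
Let $x<y<z$. Almost everywhere, $e_{xy}+e_{yz}=e_{xz}+\xi$, where $\xi$ is the indicator of the sign patterns $(-,+,-)$ and $(+,-,+)$. Since $m$ is both nonnegative and positive semidefinite,
\[
u^2(z-x)^2+\|\xi\|_m^2\le\|e_{xy}+e_{yz}\|_m^2\le\big(\|e_{xy}\|_m+\|e_{yz}\|_m\big)^2=u^2(z-x)^2 .
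\]
Thus $\|\xi\|_m=0$, and Theorem \ref{thm:crofton}(i) shows that every direction is monotone. We also have equality in the triangle inequality. So $e_{xy}$, $e_{yz}$ and $e_{xz}$ are positively proportional up to functions of seminorm zero, and consequently
\begin{equation}
\label{eq:prop}
\|e_{xy}-(y-x)e_{01}\|_m=\|e_{yx}-(y-x)e_{10}\|_m=0\qquad(x<y).
\end{equation}

\emph{Step 2: a self-similar random test.}
Let $D_n=2^{-n}\mathbb{Z}\cap[0,1]$. On the tests of $D_n$ with $h(0)<0<h(1)$, define the probability measure
\[
P_n(A)=u^{-2}\langle\one_A,e_{01}\rangle_m .
\]
These measures are consistent under restriction. Normalizing $h(1)-h(0)=1$, we obtain from Kolmogorov's extension theorem a random nondecreasing function $h$, with no zeros, on the dyadic points of $[0,1]$. By \eqref{eq:prop}, it changes sign on a dyadic interval $[x,y]$ with probability $y-x$. So the location $t$ of its sign change is uniformly distributed, and almost surely it is not dyadic.

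Let $I_k$ be the dyadic interval of length $2^{-k}$ that contains $t$. Let $h_k$ be the restriction of $h$ to the five equally spaced points spanning $I_k$, viewed as a test on $D_2$. We claim that $h_k$ has law $P_2$ for every $k$. Let $A$ be a Borel set of tests on $D_2$ with $h(0)<0<h(1)$, and let $A'$ be its copy in a dyadic interval $[x,y]$ of length $2^{-k}$. By \eqref{eq:prop} and \eqref{eq:scale}, the probability of $A'$ is
\[
u^{-2}\langle\one_{A'},e_{01}\rangle_m=2^ku^{-2}\langle\one_{A'},e_{xy}\rangle_m=2^{-k}P_2(A).
\]
Summing over the $2^k$ intervals proves the claim.

\emph{Step 3: the shape of $h$ near $t$.}
The set $\{0,1,2\}$ has finitely many directions. By Corollary \ref{coro:restrict} and \eqref{eq:scale}, almost surely the ratios
\[
r(x,z)=\frac{h((x+z)/2)-h(x)}{h(z)-h(x)},\qquad x<z\text{ dyadic},\ h(x)<h(z),
\]
all lie in one finite set. We deduce that, near $t$, the function $h$ is either two-valued or affine.

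Suppose that $h$ jumps at $t$. As dyadic points $x<t<y$ tend to $t$, the ratio $r(x,2y-x)$ tends to $1$, so it eventually equals $1$. Then $h$ is constant on $[y,2y-t]$ for every dyadic $y>t$ close to $t$. Hence it is constant on a right neighborhood of $t$. The same argument applies on the left.

Suppose instead that $h$ is continuous at $t$. Choose $\varepsilon>0$ such that $t\pm\varepsilon$ lie in $(0,1)$ and are not jumps of $h$. The ratio $r(x,z)$ has a limit $r$ as $(x,z)\to(t-\varepsilon,t+\varepsilon)$, so it equals $r$ near that point. There we have $h((x+z)/2)=(1-r)h(x)+rh(z)$. Fix a dyadic $x$ close enough to $t-\varepsilon$. For all dyadic $y$ near $t$ and all small dyadic $p$, taking $z=2y-x$ gives
\[
h(y+p)-h(y)=(1-r)\big(h(x+2p)-h(x)\big).
\]
The right side does not depend on $y$, so $h$ is affine near $t$.

Almost surely, then, $h_k$ is two-valued or affine for all large $k$. Each $h_k$ has law $P_2$, so $P_2$-almost every test is two-valued or affine. By Theorem \ref{thm:crofton}(i), $P_2$ charges every nondecreasing direction of $D_2$. Therefore every direction of five equally spaced points is two-valued or affine.

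\emph{Step 4: there is no affine direction.}
Suppose that $\{0,1,2,3,4\}$ has an affine direction. For $Y=\{0,1,2\}$ and $Y=\{0,2,4\}$, consider the $m_Y$-measure of the pairs of equal affine tests. Such a pair can only be the restriction of a pair of equal affine tests on the five points. By Theorem \ref{thm:crofton}(i), the two measures are positive and proportional to the diameters of the two sets, so their ratio is $2$. By \eqref{eq:scale} their ratio is $4$, a contradiction.

\emph{Step 5: paired tests have equal thresholds.}
We now know that almost every test on $\{0,1,2\}$ has the form $\pm(\one_{\{1,2\}}-a)$ or $\pm(\one_{\{2\}}-a)$. Call $a=a(h)\in(0,1)$ its \emph{threshold}. The indicators of the two types are $c_1=e_{01}+e_{10}$ and $c_2=e_{12}+e_{21}$, and $\|c_1-c_2\|_m=0$ by \eqref{eq:prop}.

Let $h$ be of the first type and $h'$ of the second. If $a(h)>a(h')$, then some $\mu\in U$ has $\mu(\{1,2\})=a(h)$ and $\mu(\{2\})=a(h')$. By Theorem \ref{thm:crofton}(ii), we therefore have $a(h)\le a(h')$ for almost every such pair. On the other hand,
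\[
\int c_1(h)c_2(h')\big(a(h')-a(h)\big)\,dm=\langle c_1,ac_2\rangle_m-\langle ac_1,c_2\rangle_m=\langle c_2,ac_2\rangle_m-\langle ac_1,c_1\rangle_m .
\]
The last two terms can be computed on $\{1,2\}$ and on $\{0,1\}$, and they are equal by \eqref{eq:scale}. So almost every pair of tests of different types has equal thresholds.

For $x<y$, a test on $\{x,y\}$ has the form $\pm(\one_{\{y\}}-a)$, and restriction from $\{0,1,2\}$ preserves $a$. Let $\beta_{xy}$ be the $m_{\{x,y\}}$-measure of the pairs with different thresholds. The previous paragraph gives $\beta_{02}=\beta_{01}+\beta_{12}=2\beta_{01}$, whereas \eqref{eq:scale} gives $\beta_{02}=4\beta_{01}$. Hence $\beta_{01}=0$, and $m_{\{0,1\}}$ is carried by $\{h'=\pm h\}$. By Theorem \ref{thm:crofton}(i) and \eqref{eq:crofton}, $C(\mu^{01}_a,\mu^{01}_b)=c_0|a-b|$ for a constant $c_0$. Covariance gives \eqref{eq:twopoint}.
\end{proof}

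The two-point costs in turn determine all the others.

\begin{thm}
\label{thm:line}
A jointly convex Hilbertian discrepancy on $\Pf(\R)$ that satisfies \eqref{eq:twopoint} equals $c_0W_2^2$.
\end{thm}

\begin{proof}
By \eqref{eq:upper}, $C\le c_0W_2^2$, so we may assume $c_0=1$. Choose a feature map with $\phi(\delta_0)=0$. Let $q_a=\one_{(1-a,1)}$ be the quantile function of $\mu^{01}_a$. The families $(q_a)$ and $(\phi(\mu^{01}_a))$ have the same Gram matrix $\min\{a,b\}$. So there is a linear isometry $T$ defined on $L^2(0,1)$ with $Tq_a=\phi(\mu^{01}_a)$. The map $r\mapsto\phi(\delta_r)$ is an isometric embedding of $\R$, so $\phi(\delta_r)=rT1$.

For $r>1$, the vector $\phi(\mu^{0r}_a)$ has norm $r\sqrt a$. It lies within distance $(r-1)\sqrt a$ of $Tq_a$, which has norm $\sqrt a$. Hence $\phi(\mu^{0r}_a)=rTq_a$. For any $\mu$ with quantile function $Q$, the bound $C\le W_2^2$ now gives
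\[
\|\phi(\mu)-rTq_a\|^2\le\|Q-rq_a\|^2 .
\]
Letting $r\to\infty$ yields $\langle\phi(\mu),Tq_a\rangle\ge\langle Q,q_a\rangle$. Comparing $\mu$ with $\delta_r$ as $r\to\pm\infty$ yields $\langle\phi(\mu),T1\rangle=\langle Q,1\rangle$.

The function $Q$ is a constant plus a nonnegative combination of the $q_a$, so $\langle\phi(\mu),TQ\rangle\ge\|Q\|^2$. Also $\|\phi(\mu)\|\le W_2(\mu,\delta_0)=\|Q\|$. Together these give $\|\phi(\mu)-TQ\|^2\le0$. Thus $\phi(\mu)=TQ_\mu$ for every $\mu$, and $C=W_2^2$.
\end{proof}

\subsection{The $d$-dimensional case}

We can now prove the main theorem.

\begin{thm}
\label{thm:main}
Let $d\ge1$ and let $C$ be a polyhedral discrepancy on $\Pf(\R^d)$. The following are equivalent.
\begin{enumerate}
\item[(a)] $C$ is covariant, and $\exp(-\gamma C)$ is positive definite for some $\gamma>0$.
\item[(b)] $\exp(-\gamma C)$ is positive definite for all $\gamma>0$, and there is a quadratic form $q$ such that $C(\mu^{xy}_a,\mu^{xy}_b)=|a-b|\,q(x-y)$ for all $x,y,a,b$.
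\item[(c)] $C=SW_\sigma^2$ for a finite even measure $\sigma$ on $\Sp^{d-1}$.
\end{enumerate}
The measure $\sigma$ is unique. If $C$ is also invariant under rotations, then $C$ is a constant multiple of $SW^2$.
\end{thm}

\begin{proof}
Section \ref{sec:background} shows that (c) implies (a) and (b), with $q(v)=\int(\theta\cdot v)^2d\sigma$.

Assume (a) or (b). Under (a), dilating the measures by $\lambda$ replaces $\gamma$ by $\lambda^2\gamma$, so $C$ is Hilbertian in both cases. By Theorems \ref{thm:twopoint} and \ref{thm:line}, the restriction of $C$ to each line is a multiple of $W_2^2$. In particular $x\mapsto\phi(\delta_x)$ is affine on each line, hence affine. So in both cases $C(\delta_x,\delta_y)=q(x-y)$ for a quadratic form $q$.

On a collinear set, the Crofton measure can be read from \eqref{eq:sw} with $d=1$. Its directions are monotone and two-valued, and on two points it is carried by $\{h=h'\}$. By Corollary \ref{coro:restrict}, we obtain the following rule.
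\begin{quote}
$(*)$ A direction of a finite set extends to a direction of any larger finite set. On every collinear subset, it is monotone and takes at most two values.
\end{quote}

\emph{Step 1: directions are indicators of half-spaces.}
Suppose that a direction $f$ takes three distinct values at $x,y,z$. Extend it to the points $2x-y$, $2z-y$ and $y\pm2(z-x)$. Applying $(*)$ to the triple $(y,\,x,\,2x-y)$ gives $f(2x-y)=f(x)$. Applying it to $(2x-y,\,z,\,y+2(z-x))$ then gives $f(y+2(z-x))=f(z)$. In the same way $f(y-2(z-x))=f(x)$. Now $f$ takes three values on the collinear points $y$ and $y\pm2(z-x)$, which contradicts $(*)$.

So every direction of a finite set $X$ is an indicator $\one_S$. Suppose that a point $p$ lies in the convex hulls of both $S$ and $X\setminus S$. Then $p$ can be reached from each of these sets by finitely many steps, each of which adds a point on the segment between two earlier points. Extend $\one_S$ to all the added points. Monotonicity forces both the value $1$ and the value $0$ at $p$. The two hulls are therefore disjoint, and $S=\{x\in X:\theta\cdot x>r\}$ for some $(\theta,r)\in\Sigma:=\Sp^{d-1}\times\R$.

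\emph{Step 2: reduction to a matrix.}
The measure $m_X$ is carried by pairs $(\one_S-s,\one_T-t)$. If there are $x\in S\setminus T$ and $y\in T\setminus S$, then the restrictions to $\{x,y\}$ are different tests, so such pairs have measure zero. If $S\subset T$, then restricting to a point of $S$ and a point outside $T$ shows that $s=t$ almost everywhere. Hence
\[
m_X=\sum_{S,T}\int_0^1M_{S,T}(s)\,\delta_{(\one_S-s,\,\one_T-s)}\,ds,
\]
where $M_{S,T}=M_{T,S}\ge0$, and $M_{S,T}=0$ unless $S$ and $T$ are nested.

Fix nonempty proper subsets $S_0\subset T_0$ of $X$, and restrict to $Y=S_0\cup(X\setminus T_0)$. The density of $m_Y$ at $(\one_{S_0}-s,\one_{S_0}-s)$ is the sum of $M_{S,T}(s)$ over all $S$ and $T$ lying between $S_0$ and $T_0$. By Theorem \ref{thm:crofton}(i), this sum is almost everywhere constant. Induction on $|T_0\setminus S_0|$ shows that each $M_{S,T}$ is a constant, which we denote by $M_X(S,T)$. Thus
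\begin{equation}
\label{eq:matrix}
C(\mu,\nu)=\sum_{S,T}M_X(S,T)\int_0^1\chi_S(s)\chi_T(s)\,ds\qquad\text{on }\Pf(X).
\end{equation}
The matrix $M_X$ is positive semidefinite by Theorem \ref{thm:crofton}(iii), and $M_{\{x,y\}}(\{y\},\{y\})=q(x-y)/2$.

\emph{Step 3: a measure on pairs of parallel hyperplanes.}
Let the finite sets $X_n$ increase to $\Q^d$. For each direction $\one_S$ of $X_n$, choose $z_n(S)\in\Sigma$ as in Step 1, and put
\[
\pi_n=\sum_{S,T}M_{X_n}(S,T)\,\delta_{(z_n(S),\,z_n(T))}.
\]
This is a nonnegative, symmetric, positive semidefinite measure on $\Sigma^2$. For a nonempty proper subset $S$ of a finite $X\subset\Q^d$, let $E_S$ be the bounded set of all $(\theta,r)$ with $\{x\in X:\theta\cdot x>r\}=S$. By Corollary \ref{coro:restrict}, $\pi_n(E_S\times E_T)=M_X(S,T)$ as soon as $X\subset X_n$. In particular, the indicator of
\[
E(x,y)=\{(\theta,r):\theta\cdot x\le r<\theta\cdot y\}
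\]
has $\pi_n$-seminorm $\sqrt{q(x-y)/2}$ for large $n$.

For rational $x$ and $\varepsilon>0$, the open set $O(x,\varepsilon)=\{|\theta\cdot x-r|<\varepsilon\}$ is covered by the $2d$ sets $E(x-w,x+w)$, where $w$ runs over the vectors of length $d\varepsilon$ parallel to the coordinate axes. The Cauchy--Schwarz inequality therefore gives, for rational $R>0$ and large $n$,
\begin{equation}
\label{eq:bound}
\pi_n\big(O(x,\varepsilon)\times O(0,R)\big)\le\Lambda\,\varepsilon R,
\end{equation}
where $\Lambda$ depends only on $d$ and $q$. So the $\pi_n$ are locally bounded, and a subsequence converges vaguely to a Radon measure $\pi$. It is symmetric. It is positive semidefinite on continuous functions of compact support and, by approximation, on bounded Borel functions of bounded support.

By \eqref{eq:bound}, each set $\{\theta\cdot x=r\}\times\Sigma$ with $x$ rational is $\pi$-null. The boundary of $E_S$ lies in finitely many of the sets $\{\theta\cdot x=r\}$, and so
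\begin{equation}
\label{eq:pi}
\pi(E_S\times E_T)=M_X(S,T).
\end{equation}
If $\theta\ne\theta'$, there are rational points $x,y$ with $\theta\cdot x<r<\theta\cdot y$ and $\theta'\cdot y<r'<\theta'\cdot x$. Then $E(x,y)\times E(y,x)$ is a neighborhood of $((\theta,r),(\theta',r'))$. It is null by \eqref{eq:pi}, since $\{x\}$ and $\{y\}$ are not nested. Thus $\pi$ is carried by $\{\theta=\theta'\}$, and we view it as a measure in the variables $(\theta,r,r')$.

\emph{Step 4: the offsets are uniformly distributed.}
Let $x,v$ be rational and let $k$ be a positive integer. The set $E(x,x+kv)$ is the disjoint union of the $k$ sets $E(x+iv,x+(i+1)v)$, and the seminorms of their indicators add up. Equality in the triangle inequality gives
\[
\|\one_{E(x,x+kv)}-k\one_{E(x,x+v)}\|_\pi=0 .
\]
The symmetric difference of $E(x,x+kv)$ and $E(0,kv)$ is covered by $E(0,x)$, $E(x,0)$, $E(kv,x+kv)$ and $E(x+kv,kv)$. Since $\pi$ is nonnegative, $\|\one_{E(x,x+kv)}-\one_{E(0,kv)}\|_\pi\le4\sqrt{q(x)/2}$. Dividing by $k$ and letting $k\to\infty$, we find that $\one_{E(x,x+v)}-\one_{E(0,v)}$ has seminorm zero. By Cauchy--Schwarz,
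\[
\int\big(\one_{E(x,x+v)}-\one_{E(0,v)}\big)(\theta,r)\;\one_\Theta(\theta)\,\one_I(r')\,d\pi=0
\]
for every Borel set $\Theta\subset\Sp^{d-1}$ and every bounded interval $I$.

Fix $I$, and disintegrate the $(\theta,r)$-marginal of $\one_I(r')\,\pi$ over $\theta$ into Radon measures $\lambda_\theta$ on $\R$. For almost every $\theta$, and simultaneously for all rational $x,v$ with $\theta\cdot v>0$,
\[
\lambda_\theta\big([\theta\cdot x,\ \theta\cdot x+\theta\cdot v)\big)=\lambda_\theta\big([0,\theta\cdot v)\big).
\]
The group $\theta\cdot\Q^d$ is dense in $\R$, so $\lambda_\theta$ is a multiple of Lebesgue measure. Hence $\pi$ is invariant under translations of $r$, and by symmetry under translations of $r'$. It follows that $\pi=d\sigma(\theta)\,dr\,dr'$ for a finite measure $\sigma$.

The section of $E_S$ over $\theta$ has length $g_S(\theta)$, so \eqref{eq:pi} becomes $M_X(S,T)=\int g_Sg_T\,d\sigma$. Comparing \eqref{eq:matrix} with \eqref{eq:sw}, we see that $C=SW^2_\sigma$ for measures with rational support. Both $\sqrt C$ and $SW_\sigma$ are pseudometrics, and by \eqref{eq:upper} both are bounded by a multiple of $W_2$. The identity therefore extends to $\Pf(\R^d)$. Symmetrizing $\sigma$ gives (c).

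\emph{Step 5: uniqueness of $\sigma$.}
We have
\[
C\big(\tfrac12(\delta_v+\delta_{-v}),\tfrac12(\delta_w+\delta_{-w})\big)=\int\big(|\theta\cdot v|-|\theta\cdot w|\big)^2d\sigma ,
\]
so $C$ determines $\int|\theta\cdot v|\,|\theta\cdot w|\,d\sigma$ for all $v,w$. A finite even measure on the sphere is determined by its integrals against the functions $|\theta\cdot v|$ \cite[Section 3.5]{schneider}. Thus $C$ determines the measure $|\theta\cdot w|\,d\sigma$ for every $w$, and hence it determines $\sigma$. If $C$ is rotation invariant, then so is $\sigma$, which is then a multiple of the uniform measure.
\end{proof}

The theorem extends to densities, and it also identifies the feature map.

\begin{coro}
\label{coro:feature}
Let $C$ be defined and $W_2$-continuous on pairs of probability measures with finite second moments. Suppose that its restriction to $\Pf(\R^d)$ is a polyhedral discrepancy satisfying (a) or (b). Then $C=SW_\sigma^2$ everywhere. Up to an affine isometry between closed affine hulls, its only feature map is
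\[
\mu\mapsto\big((\theta,s)\mapsto Q_{\theta_\#\mu}(s)\big)\in L^2(d\sigma\,ds).
\]
\end{coro}

\begin{proof}
Finitely supported measures are $W_2$-dense. A distance-preserving map between subsets of Hilbert spaces extends to an affine isometry between their closed affine hulls.
\end{proof}

For uniform $\sigma$, this is the feature map of \cite{kzr,kpr}, after subtracting the features of a template and changing the variable $s$.

\section{Examples}
\label{sec:examples}

None of the hypotheses in the implication from (a) to (c) can be omitted.

\textbf{Positive definiteness.} For $d\ge2$, the cost $W_2^2$ is polyhedral and covariant. It is not Hilbertian, so it is not sliced.

\textbf{Piecewise linearity.} Adding the squared distance between the means to $SW^2$ gives a covariant, jointly convex, Hilbertian discrepancy. It is not piecewise affine in the weights, so it is not sliced.

\textbf{Convexity.} On the line, take $\int_0^1w\,|Q_\mu-Q_\nu|^2$ with a positive nonconstant step function $w$. This is covariant, Hilbertian and piecewise affine in the weights, but it violates \eqref{eq:twopoint}.

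\textbf{Translation invariance.} Add to $SW^2$ the quadratic transport cost between the laws of $|x|$. The sum is polyhedral, Hilbertian, rotation invariant and quadratic under dilations about the origin. It is not translation invariant.

\textbf{Scaling.} On the line, take $W_2^2(\mu*\eta,\nu*\eta)$ with $\eta=\frac12(\delta_0+\delta_1)$. This is polyhedral, Hilbertian and translation invariant, and it equals $(x-y)^2$ on point masses. However, its value at $(\mu_a^{0,10},\mu_b^{0,10})$ is $82|a-b|$ for $a,b$ near $\frac12$. This example also shows that in (b) it is not enough to prescribe the values on point masses.

\textbf{The exponent two.} Replace $\lambda^2$ by $\lambda^p$ in the definition of covariance. If $p>2$, subdividing a segment and applying the triangle inequality to $\sqrt C$ gives $C(\delta_x,\delta_y)=0$, so $C=0$ by \eqref{eq:upper}.

If $1\le p<2$, uniqueness fails. The sliced version of $W_p^p$ is one example. For another, let $B$ be a fractional Brownian field with $\mathbb{E}(B(x)-B(y))^2=|x-y|^p$, and take $\mathbb{E}\,W_2^2(B_\#\mu,B_\#\nu)$. This is Hilbertian, invariant under rigid motions and homogeneous of degree $p$, and it is polyhedral by the argument that gave \eqref{eq:sw}. On three collinear points, the indicator of the middle point is one of its directions. That is not the case for the sliced $W_p^p$.

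\section{Discussion}
\label{sec:discussion}

We have proved a converse to the theorem of Kolouri, Zou and Rohde. Among all discrepancies given by linear programs in the weights, theirs is, up to a constant, the only one that has the symmetries of the quadratic transport cost and a positive definite Gaussian kernel. By Corollary \ref{coro:feature}, the feature space in which kernel $k$-means, PCA and SVM operate is determined as well.

This also settles a design question. The known shortcomings of slicing \cite{kt,ps} cannot be removed by a stronger linear relaxation, by nonlinear slices or by random trees, as long as translation invariance, quadratic scaling and positive definiteness are kept. Any such construction equals $SW_\sigma^2$ for some $\sigma$. A different kernel must give up one of these properties or leave the polyhedral class, as linearized optimal transport \cite{wang} does.

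Two questions remain open. First, the examples show that joint convexity cannot replace polyhedrality under (a), but we do not know whether it can under (b). Theorem \ref{thm:line} shows that it can for $d=1$. Second, Theorem \ref{thm:crofton} uses no geometry of the ground set, so it applies to other ground costs and to manifolds. We have not classified the invariant kernels in those settings, and the last example shows that there can be more than one.

\begin{thebibliography}{99}
\small
\bibitem{alexander} R.~Alexander. Zonoid theory and Hilbert's fourth problem. \emph{Geometriae Dedicata}, 28, 1988.
\bibitem{ann} A.~Andoni, A.~Naor, and O.~Neiman. Snowflake universality of Wasserstein spaces. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, 51, 2018.
\bibitem{bcr} C.~Berg, J.~P.~R. Christensen, and P.~Ressel. \emph{Harmonic Analysis on Semigroups}. Springer, 1984.
\bibitem{bolker} E.~D. Bolker. A class of convex bodies. \emph{Trans. Amer. Math. Soc.}, 145, 1969.
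\bibitem{bonneel} N.~Bonneel, J.~Rabin, G.~Peyr\'e, and H.~Pfister. Sliced and Radon Wasserstein barycenters of measures. \emph{J. Math. Imaging Vision}, 51, 2015.
\bibitem{bdk} J.~Bretagnolle, D.~Dacunha-Castelle, and J.-L. Krivine. Lois stables et espaces $L^p$. \emph{Ann. Inst. H. Poincar\'e B}, 2, 1966.
\bibitem{cco} M.~Carri\`ere, M.~Cuturi, and S.~Oudot. Sliced Wasserstein kernel for persistence diagrams. In \emph{ICML}, 2017.
\bibitem{chentsov} N.~N. Chentsov. \emph{Statistical Decision Rules and Optimal Inference}. American Mathematical Society, 1982.
\bibitem{gardner} A.~Gardner, C.~A. Duncan, J.~Kanno, and R.~R. Selmic. On the definiteness of earth mover's distance and its relation to set intersection. arXiv:1510.02833.
\bibitem{godard} A.~Godard. Tree metrics and their Lipschitz-free spaces. \emph{Proc. Amer. Math. Soc.}, 138, 2010.
\bibitem{greenleaf} F.~P. Greenleaf. \emph{Invariant Means on Topological Groups and Their Applications}. Van Nostrand, 1969.
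\bibitem{kt} J.~Kitagawa and A.~Takatsu. Sliced optimal transport: is it a suitable replacement? arXiv:2311.15874.
\bibitem{gsw} S.~Kolouri, K.~Nadjahi, U.~\c{S}im\c{s}ekli, R.~Badeau, and G.~K. Rohde. Generalized sliced Wasserstein distances. In \emph{NeurIPS}, 2019.
\bibitem{kpr} S.~Kolouri, S.~R. Park, and G.~K. Rohde. The Radon cumulative distribution transform and its application to image classification. \emph{IEEE Trans. Image Process.}, 25, 2016.
\bibitem{kzr} S.~Kolouri, Y.~Zou, and G.~K. Rohde. Sliced Wasserstein kernels for probability distributions. In \emph{CVPR}, 2016. arXiv:1511.03198.
\bibitem{tsw} T.~Le, M.~Yamada, K.~Fukumizu, and M.~Cuturi. Tree-sliced variants of Wasserstein distances. In \emph{NeurIPS}, 2019.
\bibitem{mpc} D.~Meunier, M.~Pontil, and C.~Ciliberto. Distribution regression with sliced Wasserstein kernels. In \emph{ICML}, 2022.
\bibitem{ns} A.~Naor and G.~Schechtman. Planar earthmover is not in $L_1$. \emph{SIAM J. Comput.}, 37, 2007.
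\bibitem{nguyen} K.~Nguyen. An introduction to sliced optimal transport: foundations, advances, extensions, and applications. arXiv:2508.12519.
\bibitem{ps} S.~Park and D.~Slep\v{c}ev. Geometry and analytic properties of the sliced Wasserstein space. arXiv:2311.05134.
\bibitem{peyre} G.~Peyr\'e and M.~Cuturi. Computational optimal transport. \emph{Found. Trends Mach. Learn.}, 11, 2019.
\bibitem{rabin} J.~Rabin, G.~Peyr\'e, J.~Delon, and M.~Bernot. Wasserstein barycenter and its application to texture mixing. In \emph{SSVM}, 2011.
\bibitem{schneider} R.~Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}. Cambridge University Press, second edition, 2014.
\bibitem{schoenberg} I.~J. Schoenberg. Metric spaces and positive definite functions. \emph{Trans. Amer. Math. Soc.}, 44, 1938.
\bibitem{wang} W.~Wang, D.~Slep\v{c}ev, S.~Basu, J.~A. Ozolek, and G.~K. Rohde. A linear optimal transportation framework for quantifying and visualizing variations in sets of images. \emph{Int. J. Comput. Vision}, 101, 2013.
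\end{thebibliography}

\end{document}
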